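# Sensitivity of Borwein perturbation maps via $\tau^w$-contingent derivatives: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main result of Le and Pham (Turk J Math 44, 2020) consists of two equalities for the $\tau^w$-contingent derivative of a locally single-valued Borwein perturbation map. The first involves the feasible map in the objective space. We prove it by one least-element argument, under the compactness, minicompleteness, Lipschitz and proto-differentiability hypotheses used in the original proof. The second involves the constraint map and the Hadamard derivative of the objective, and it is false as stated, even in Hilbert space. We prove it under an additional weak convergence condition, which holds for every Fréchet differentiable objective. The original hypotheses suffice for all problems on a given decision space exactly when that space has the Schur property.

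**Key words:** Parametric vector optimization, $\tau^w$-contingent derivative, Borwein perturbation map, least element, Schur property

## 1. Introduction

A basic question of sensitivity analysis is whether differentiation with respect to a parameter commutes with minimization. For contingent derivatives, Tanino [13] gave conditions under which the minimal points of the derivative of the feasible map belong to the derivative of the perturbation map. Shi [12] weakened these conditions and also obtained equalities. Semidifferentiability was studied in [7], and second-order results can be found in [1, 8].

In Banach spaces, Le and Pham [6] treated the question with the $\tau^w$-contingent derivative of [10]. Let $f$ be the objective, $C$ the constraint map, $F$ the feasible map in the objective space and $\mathcal B$ the Borwein perturbation map. Their main result [6, Proposition 4.3] asserts, under seven hypotheses recalled below as (i)–(vii), that

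$$D^w\mathcal B(\bar p,\bar y)(p)=\mathrm{BoMin}_K D^wF(\bar p,\bar y)(p) \tag{1.1}$$

and

$$\mathrm{BoMin}_K D^wF(\bar p,\bar y)(p)=\mathrm{BoMin}_K\{f'_H(\bar p,\bar x)(p,x)\mid x\in D^wC(\bar p,\bar x)(p)\}. \tag{1.2}$$

The only earlier proof of (1.1) known to us is the one in [6], which treats the two inclusions separately. The inclusion $\supset$ passes through the derivatives of $F+K$ and $\mathcal B+K$ and takes six statements: Propositions 2.15 and 2.17, Corollary 2.18, Lemmas 3.1 and 3.2, and Proposition 3.4. The inclusion $\subset$, Proposition 3.5, comes from a comparison of difference quotients.

Our simplification is that this comparison gives both inclusions. It shows that every element of the derivative of $\mathcal B$ is the *least* element of the derivative of $F$, and a least element is the only Borwein minimal point. The six statements are then replaced by a two-sentence check that the derivative of $\mathcal B$ is nonempty whenever that of $F$ is. No result of [6] is assumed.

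We cannot prove (1.2) exactly as stated, because it is false. The proof of [6, Proposition 4.2] applies Hadamard differentiability, which concerns norm convergent directions, to weakly convergent ones. We prove both equalities when a weak form of that step, condition (W) below, is assumed, and we determine the decision spaces in which no such addition is needed.

Section 2 fixes the definitions. Section 3 proves (1.1). Section 4 proves the corrected form of (1.2) and gives the counterexamples.

## 2. Preliminaries

Let $P$, $X$ and $Y$ be real Banach spaces, let $B_Y$ be the closed unit ball of $Y$, and let $K\subset Y$ be a closed convex cone with $K\cap(-K)=\{0\}$. Being closed and convex, $K$ is weakly closed. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence, and $t_n\downarrow0$ means that $t_n>0$ and $t_n\to0$. A Banach space has the *Schur property* if its weakly convergent sequences converge in norm. Finite-dimensional spaces and $l^1$ are examples.

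The set of Borwein minimal points [3, 6] of $\Omega\subset Y$ is

$$\mathrm{BoMin}_K\Omega:=\{y\in\Omega\mid \mathrm{cl\,cone}(\Omega-y)\cap(-K)=\{0\}\}.$$

A point $y$ is the *least element* of $\Omega$ if $y\in\Omega\subset y+K$. Such points are also called ideal minima; see [14] for their stability in parametric problems. We have

$$y\in\Omega\subset y+K\quad\Longrightarrow\quad \mathrm{BoMin}_K\Omega=\{y\}. \tag{2.1}$$

Indeed, $\mathrm{cl\,cone}(\Omega-y)\subset K$, so $y$ is Borwein minimal. No other $z\in\Omega$ is, because $0\ne y-z\in(\Omega-z)\cap(-K)$.

Given $f:P\times X\to Y$ and $C:P\rightrightarrows X$, put

$$F(q):=f(q,C(q)),\qquad \mathcal B(q):=\mathrm{BoMin}_KF(q).$$

Fix $\bar p\in P$ and $\bar x\in C(\bar p)$ with $\bar y:=f(\bar p,\bar x)\in\mathcal B(\bar p)$. For $t>0$, define the difference quotients

$$F_t(p):=\frac{F(\bar p+tp)-\bar y}{t},\qquad \mathcal B_t(p):=\frac{\mathcal B(\bar p+tp)-\bar y}{t},$$

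$$C_t(p):=\frac{C(\bar p+tp)-\bar x}{t},\qquad f_t(p,x):=\frac{f(\bar p+tp,\bar x+tx)-\bar y}{t}.$$

From now on the base points $(\bar p,\bar y)$ and $(\bar p,\bar x)$ are omitted from the notation.

**Definition 2.1** Let $G$ be one of $F$, $\mathcal B$, $C$.

(a) The *$\tau^w$-contingent derivative* $D^wG(p)$ is the set of all $v$ for which there are $t_n\downarrow0$, $p_n\to p$ and $v_n\in G_{t_n}(p_n)$ with $v_n\rightharpoonup v$.

(b) The *lower derivative* $\underline D^wG(p)$ is the set of all $v$ such that, for every $t_n\downarrow0$, there are $p_n\to p$ and $v_n\rightharpoonup v$ with $v_n\in G_{t_n}(p_n)$ for large $n$.

(c) $G$ is *weakly directionally compact* if, whenever $t_n\downarrow0$ and $(p_n)$ converges, every sequence $v_n\in G_{t_n}(p_n)$ has a weakly convergent subsequence. It is *directionally compact* [2] if the subsequence can be chosen norm convergent.

Definition 2.2(ii) of [6] is written with scale factors $1/t_n$ that are not required to tend to infinity. It is equivalent to (a): a bounded subsequence of scale factors can only produce $(p,v)=(0,0)$, and $0\in D^wG(0)$ in either form.

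**Definition 2.2** The map $f$ is *Hadamard differentiable* at $(\bar p,\bar x)$ if there is a continuous linear map $f'_H:P\times X\to Y$ such that $f_{t_n}(p_n,x_n)\to f'_H(p,x)$ whenever $t_n\downarrow0$ and $(p_n,x_n)\to(p,x)$ in norm.

## 3. The derivative of the Borwein perturbation map without explicit constraints

The hypotheses are numbered as in [6, Proposition 4.3]. Conditions (iii) and (v) are slightly weaker than there, since we allow empty values near $\bar p$.

**Proposition 3.1** *Let $p\in P$. Suppose that, for some neighborhood $U$ of $\bar p$ and some $L>0$:*

(i) *$F$ is weakly directionally compact;*

(ii) *$F$ is $K$-minicomplete by $\mathcal B$, that is, $F(q)\subset\mathcal B(q)+K$ for $q\in U$;*

(iii) *$F(q)\subset F(q')+L\|q-q'\|B_Y$ for $q,q'\in U\cap\operatorname{dom}F$;*

(iv) *$F$ has a weak contingent proto-derivative in the direction $p$, that is, $D^wF(p)=\underline D^wF(p)$;*

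(v) *$\mathcal B(q)$ has at most one point for $q\in U$.*

*Then*

$$D^w\mathcal B(p)=\mathrm{BoMin}_KD^wF(p).$$

*If $D^wF(p)$ is nonempty, it has a least element, and both sides consist of that element.*

**Proof** Put $\Omega:=D^wF(p)$. Since $D^w\mathcal B(p)\subset\Omega$, we may assume that $\Omega\neq\emptyset$. Then $F_{t_n}(p_n)\ne\emptyset$ for some $t_n\downarrow0$ and $p_n\to p$. By (ii), the subsets $\mathcal B_{t_n}(p_n)$ are nonempty for large $n$, so (i) gives $D^w\mathcal B(p)\ne\emptyset$.

Now take any $y\in D^w\mathcal B(p)$, and choose new sequences $t_n\downarrow0$, $p_n\to p$ and $y_n\in\mathcal B_{t_n}(p_n)$ with $y_n\rightharpoonup y$. Let $z\in\Omega$. By (iv), there are $q_n\to p$ and $z_n\rightharpoonup z$ with $z_n\in F_{t_n}(q_n)$ for large $n$. Applying (iii), and then (ii) and (v), we get for large $n$

$$z_n\in F_{t_n}(p_n)+L\|q_n-p_n\|B_Y\subset y_n+K+L\|q_n-p_n\|B_Y.$$

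Since $\|q_n-p_n\|\to0$ and $K$ is weakly closed, $z-y\in K$. Thus $y\in\Omega\subset y+K$, and (2.1) gives $\mathrm{BoMin}_K\Omega=\{y\}$. This holds for every $y$ in the nonempty set $D^w\mathcal B(p)$, which proves the proposition. $\square$

The displayed comparison is the one in the proof of [6, Proposition 3.5]. Using Lipschitz continuity to pass from $q_n$ to $p_n$ is a standard device for proto-derivatives; compare [9].

**Remark 3.2** Condition (iv) is proto-differentiability as it is used in the proof of [6, Proposition 3.5]. When it holds in all directions, so does (1.1). The wording of [6, Definition 2.4] is looser: it omits that the scale factors tend to infinity, and it asks for equality only on $\operatorname{dom}\underline D^wF$. Under that wording (1.1) would fail.

To see this, take $P=X=Y=\mathbb R$, $K=\mathbb R_+$, $\bar p=\bar x=0$, $f(q,x)=x$, and the Lipschitz map $C(q)=\{q\sin\log|q|\}$ with $C(0)=\{0\}$. For $q\ne0$,

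$$F_t(q)=\mathcal B_t(q)=\{q\sin(\log t+\log|q|)\}.$$

Hence $D^wF(p)=D^w\mathcal B(p)=[-|p|,|p|]$. The lower derivative has domain $\{0\}$ and agrees with $D^wF$ there, and all the other hypotheses hold. Yet $\mathrm{BoMin}_KD^wF(p)=\{-|p|\}$.

## 4. The derivative of the Borwein perturbation map with explicit constraints

The remaining hypotheses of [6, Proposition 4.3] are:

(vi) *$f$ is Hadamard differentiable at $(\bar p,\bar x)$;*

(vii) *$C$ is weakly directionally compact.*

We add the following condition, a weak-topology analogue of Hadamard differentiability tangentially to a set (see [11]):

(W) *$f_{t_n}(p_n,x_n)\rightharpoonup f'_H(q,x)$ whenever $t_n\downarrow0$, $p_n\to q$, $x_n\in C_{t_n}(p_n)$ and $x_n\rightharpoonup x$.*

The proof of [6, Proposition 4.2] uses this convergence, even in norm, as though it followed from (vi).

**Proposition 4.1** *Let $p\in P$, and suppose that* (ii)–(vii) *and* (W) *hold. Then* (i) *holds as well, and*

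$$D^w\mathcal B(p)=\mathrm{BoMin}_KD^wF(p)=\mathrm{BoMin}_K\{f'_H(p,x)\mid x\in D^wC(p)\}. \tag{4.1}$$

**Proof** By definition, $F_t(q)=f_t(q,C_t(q))$. Thus (W) gives $f'_H(q,x)\in D^wF(q)$ for every $q\in P$ and $x\in D^wC(q)$.

Conversely, let $t_n\downarrow0$, $p_n\to q$ and $y_n\in F_{t_n}(p_n)$. Write $y_n=f_{t_n}(p_n,x_n)$ with $x_n\in C_{t_n}(p_n)$. By (vii), along a subsequence $x_n\rightharpoonup x\in D^wC(q)$, and then $y_n\rightharpoonup f'_H(q,x)$ by (W). This proves both (i) and

$$D^wF(q)=\{f'_H(q,x)\mid x\in D^wC(q)\}.$$

Proposition 3.1 now gives (4.1). $\square$

**Remark 4.2** Given (vi), condition (W) holds in each of the following cases.

(a) *$f$ is Fréchet differentiable at $(\bar p,\bar x)$.* The sequence $(p_n,x_n)$ in (W) is bounded, so $f_{t_n}(p_n,x_n)-f'_H(p_n,x_n)\to0$. Moreover, the continuous linear map $f'_H$ preserves weak convergence.

(b) *$X$ has the Schur property.* Then $x_n\to x$, and (vi) applies.

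(c) *$C$ is directionally compact.* Every subsequence of $(x_n)$ has a norm convergent subsequence, whose limit must be $x$. Again $x_n\to x$.

This completes the proof of the corrected result. The next example shows that (i)–(vii) alone do not imply (1.2), even for a convex Lipschitz objective on a Hilbert space. It uses concentration on small sets, the familiar obstruction to Fréchet differentiability of superposition operators in $L^2$.

**Example 4.3** Let $P=Y=\mathbb R$, $K=\mathbb R_+$, $X=L^2(\mathbb R)$ and $(\bar p,\bar x)=(0,0)$. With $\chi_E$ the indicator function of $E$ and $u^+=\max\{u,0\}$, put

$$c(q):=2\chi_{[0,q^2]},\qquad C(q):=\{c(q)\},\qquad f(q,x):=\|(x-1)^+\|_{L^2}.$$

The function $f$ is convex and $1$-Lipschitz, and $f(q,c(q))=|q|$. Therefore $F(q)=\mathcal B(q)=F_t(q)=\{|q|\}$, and (i)–(v) hold in every direction, with nonempty values everywhere.

Let $t_n\downarrow0$ and $p_n\to p$. If $x_n\to x$, then by dominated convergence

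$$0\le f_{t_n}(p_n,x_n)=\|(x_n-1/t_n)^+\|\le\|x_n-x\|+\|(x-1/t_n)^+\|\to0.$$

So (vi) holds with $f'_H=0$. For every $h\in L^2(\mathbb R)$, the Cauchy–Schwarz inequality gives

$$|\langle c(t_np_n)/t_n,\,h\rangle|\le2|p_n|\,\|h\chi_{[0,t_n^2p_n^2]}\|\to0.$$

So (vii) holds and $D^wC(p)=\{0\}$. Consequently,

$$D^w\mathcal B(p)=\mathrm{BoMin}_KD^wF(p)=\{|p|\},\qquad \mathrm{BoMin}_K\{f'_H(p,x)\mid x\in D^wC(p)\}=\{0\}. \tag{4.2}$$

Both inclusions in (1.2) fail for every $p\neq0$.

Finally, we identify the decision spaces for which the original hypotheses suffice. The idea of relating notions of differentiability to sequential properties of a space, such as the Schur property, comes from [4, 5]. The objective used below is of the same type as that in [6, Example 2.20].

**Proposition 4.4** *Let $X$ be a Banach space. Conditions* (i)–(vii) *imply* (4.1) *for all problems with decision space $X$ if and only if $X$ has the Schur property.*

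**Proof** Sufficiency follows from Proposition 4.1 and Remark 4.2(b).

If $X$ lacks the Schur property, it contains unit vectors $e_m\rightharpoonup0$. Take $P=Y=\mathbb R$, $K=\mathbb R_+$ and $(\bar p,\bar x)=(0,0)$. Put $c(0):=0$ and $c(q):=q\,e_{\lceil1/|q|\rceil}$ for $q\ne0$, and define

$$C(q):=\{c(q)\},\qquad f(q,x):=\begin{cases}|q|,&\text{if }x=c(q),\\0,&\text{otherwise.}\end{cases}$$

Again $F(q)=\mathcal B(q)=\{|q|\}$, so (i)–(v) hold in every direction. If $t_n\downarrow0$ and $p_n\to p$, then $u_n:=c(t_np_n)/t_n$ satisfies $u_n\rightharpoonup0$ and $\|u_n\|=|p_n|$. Hence (vii) holds and $D^wC(p)=\{0\}$.

Suppose also that $x_n\to x$. The quotient $f_{t_n}(p_n,x_n)$ equals $|p_n|$ if $x_n=u_n$, and $0$ otherwise. If $x_n=u_n$ infinitely often, then $x=0$ and $|p|=\|x\|=0$. So the quotient tends to $0$ in every case, and (vi) holds with $f'_H=0$. We obtain (4.2) again, and (4.1) fails for $p\ne0$. $\square$

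## References

[1] Bao NXD, Cao TH. Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints. Preprint, 2026. arXiv:2606.28965.

[2] Bednarczuk EM, Song W. Contingent epiderivative and its applications to set-valued optimization. Control and Cybernetics 1998; 27 (3): 375-386.

[3] Borwein JM. Proper efficient points for maximizations with respect to cones. SIAM Journal on Control and Optimization 1977; 15 (1): 57-63.

[4] Borwein JM, Fabian M. On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability. Canadian Journal of Mathematics 1993; 45 (6): 1121-1134.

[5] Borwein JM, Fabian M, Vanderwerff J. Characterizations of Banach spaces via convex and other locally Lipschitz functions. Acta Mathematica Vietnamica 1997; 22: 53-69.

[6] Le TT, Pham TH. Sensitivity analysis in parametric vector optimization in Banach spaces via $\tau^w$-contingent derivatives. Turkish Journal of Mathematics 2020; 44 (1): 152-168. doi: 10.3906/mat-1902-57

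[7] Luc DT, Soleimani-damaneh M, Zamani M. Semi-differentiability of the marginal mapping in vector optimization. SIAM Journal on Optimization 2018; 28 (2): 1255-1281.

[8] Pham TH, Nguyen TS. On second-order radial-asymptotic proto-differentiability of the Borwein perturbation maps. RAIRO Operations Research 2022; 56 (3): 1373-1395.

[9] Rockafellar RT. Proto-differentiability of set-valued mappings and its applications in optimization. Annales de l'Institut Henri Poincaré C, Analyse Non Linéaire 1989; 6: 449-482.

[10] Rodríguez-Marín L, Sama M. $\tau^w$-contingent epiderivatives in reflexive spaces. Nonlinear Analysis 2008; 68 (12): 3780-3788.

[11] Shapiro A. On concepts of directional differentiability. Journal of Optimization Theory and Applications 1990; 66 (3): 477-487.

[12] Shi DS. Contingent derivative of the perturbation map in multiobjective optimization. Journal of Optimization Theory and Applications 1991; 70 (2): 385-396.

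[13] Tanino T. Sensitivity analysis in multiobjective optimization. Journal of Optimization Theory and Applications 1988; 56 (3): 479-499.

[14] Uderzo A. A condition for the stability of ideal efficient solutions in parametric vector optimization via set-valued inclusions. Preprint, 2021. arXiv:2111.00461.
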